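\documentclass[12pt]{amsproc}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\fb}{\mathbf{b}}
\newcommand{\fe}{\mathbf{e}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fw}{\mathbf{w}}

\title{Second-order causal identifiability via orthogonal complements}
\author{Claude}
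\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Causal discovery asks which variables in a system act on which others. Ouyang, Wang and Seigal proved that a linear structural equation model with uncorrelated noise is determined by its covariance matrices in an observational context and under perfect interventions, provided no two variables are intervened on in exactly the same contexts. Their proof assembles modified precision matrices into a tensor and applies Kruskal's uniqueness theorem. We give a short proof from one elementary fact: the orthogonal complement of part of an orthogonal basis is the span of the rest. The argument also allows cycles in the graph and noise variances that change between contexts.
\end{abstract}

\maketitle

\section{Introduction}

The task of causal discovery is to learn from data which variables influence one another, and by how much. Linear structural equation models (LSEMs) make the task precise: each variable is a weighted sum of its direct causes plus noise, and the matrix of weights $\Lambda$ is to be found~\cite{Pea09}.

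One covariance matrix does not determine $\Lambda$, so further data are collected under interventions. Ouyang, Wang and Seigal~\cite{OWS26} showed that the covariance matrices identify $\Lambda$ as soon as, for each pair of variables, some intervention targets exactly one of the two. For $p$ variables, $\lceil\log_2 p\rceil$ interventions achieve this. Their theorem holds for all edge weights, with no faithfulness or genericity condition. They deduce it from the uniqueness of a tensor decomposition.

In this paper, we prove their theorem by viewing each covariance matrix as an inner product. The rows of $I-\Lambda$ are an orthogonal basis for the observational one. An intervention splits this basis in two, and the span of each part is an orthogonal complement that can be read from the data. Intersecting these spans isolates the rows one at a time. The proof relies on no outside result.

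Section~\ref{sec:setup} states the results and discusses earlier work. Section~\ref{sec:subspaces} attaches a subspace to each context. Section~\ref{sec:identifiability} intersects the subspaces to prove identifiability. Section~\ref{sec:assumptions}, which is not needed for the proof, examines which assumptions can be dropped.

\section{Setup and main results}\label{sec:setup}

\subsection{Linear structural equation models}

Let $[p]=\{1,\ldots,p\}$, and let $\fe_1,\ldots,\fe_p$ be the standard basis of $\RR^p$.

\begin{definition}
A random vector $\bx=(x_1,\ldots,x_p)\T$ follows an \emph{LSEM} with weight matrix $\Lambda\in\RR^{p\times p}$ and noise $\be$ if $\bx=\Lambda\bx+\be$. Its \emph{graph} has an edge $\ell\to i$ whenever $\Lambda_{i\ell}\neq0$. If this is a directed acyclic graph (DAG), a \emph{causal order} is an ordering of $[p]$ in which all edges point forwards.
\end{definition}

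We write $\fv_i\in\RR^p$ for the $i$-th row of $I-\Lambda$, viewed as a column vector. A DAG has no loops, so the $i$-th entry of $\fv_i$ is one.

\subsection{Interventions}

\begin{definition}
A \emph{perfect intervention} with a given set of targets sets row $i$ of $\Lambda$ to zero and replaces $\epsilon_i$ by a new noise variable, for each target $i$.
\end{definition}

We consider $k$ \emph{contexts}. Context $j$ has target set $I_j\subseteq[p]$, weight matrix $\Lambda_j$, noise covariance matrix $\Omega_j$, and covariance matrix $\Sigma_j$ for the vector $\bx$. In context $j$ the noise vector equals $(I-\Lambda_j)\bx$, so
\begin{equation}\label{eq:gram}
(I-\Lambda_j)\,\Sigma_j\,(I-\Lambda_j)\T=\Omega_j .
\end{equation}

\subsection{Identifiability}

We work in the setting of~\cite[Assumption 2.5]{OWS26}.

\begin{assumption}\label{ass}
The variables follow an unknown LSEM on an unknown DAG. Context $1$ is observational, so that $I_1=\emptyset$ and $\Lambda_1=\Lambda$. Contexts $2,\ldots,k$ are perfect interventions with known nonempty target sets. In each context the noise variables are uncorrelated, with unknown nonzero variances. The matrices $\Sigma_1,\ldots,\Sigma_k$ are given.
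\end{assumption}

The requirement of nonzero variance covers the new noise variables. This is also the convention in~\cite{OWS26}, where every $\Omega_j$ is inverted. Example~\ref{ex:constant} shows that the theorem is false without it.

The \emph{intervention-pattern vector} of node $i$ is the vector $\fb_i\in\{0,1\}^k$ whose $j$-th entry is zero exactly when $i\in I_j$. Under Assumption~\ref{ass} it is nonzero, since its first entry is one.

\begin{theorem}[{\cite[Theorem 2.6]{OWS26}}]\label{thm:main}
Suppose Assumption~\ref{ass} holds and $\fb_1,\ldots,\fb_p$ are pairwise distinct. Then the matrices $\Sigma_j$ and target sets $I_j$ determine $\Lambda$, and with it the DAG and its causal orders.
\end{theorem}

\begin{corollary}[{\cite[Corollary 2.7]{OWS26}}]\label{cor:log}
The least number of perfect interventions that, together with the observational context, identify every LSEM on a DAG with $p$ nodes is $\lceil\log_2p\rceil$.
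\end{corollary}

Both statements are proved in Section~\ref{sec:identifiability}.

\subsection{Related work}

The proof of Theorem~\ref{thm:main} in~\cite{OWS26} is the only earlier one we know. It expands each precision matrix $\Sigma_j^{-1}$ into rank-one terms, removes the terms of the targets by Wedderburn rank reduction~\cite{Wed34}, and stacks the results into a tensor. It then applies Kruskal's theorem~\cite{Kru77} and resolves a permutation and scaling ambiguity. Kruskal's theorem could be replaced there by simultaneous diagonalization~\cite{LRA93}, but one would still have to construct the tensor and prove that its decomposition is unique. Our proof has no precision matrices, rank reduction, tensors or eigenvectors, and no permutation arises.

Eberhardt, Hoyer and Scheines~\cite{EHS10} and Hyttinen, Eberhardt and Hoyer~\cite{HEH12a} identify linear models with cycles and correlated noise by solving linear equations. Their equations on the edge weights, see~\cite[Equation (3)]{HEH12b}, amount to the containment $\fv_\ell\in N_j$ for $\ell\notin I_j$ in Lemma~\ref{lem:split} below. That step is therefore theirs. In their setting, each \emph{ordered} pair of nodes needs a context that targets the first and not the second, which is stronger than having distinct patterns.

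Lee, Jin and Aragam~\cite{LJA26} recover the columns of a mixing matrix by intersecting column spaces of covariance matrices across contexts, again under the condition on ordered pairs. Our last step is an intersection of the same kind. The principle of refining identified blocks of variables by intersections and complements appears, for multi-view representation learning, in the identifiability algebra of Yao et al.~\cite[Corollaries 3.9 and 3.10]{YXL24}.

Logarithmic bounds on the number of experiments go back to Eberhardt, Glymour and Scheines~\cite{EGS05}, who assume faithfulness. The link to separating systems is developed in~\cite{HEH13}. Cao et al.~\cite{CHY26} show that distinct nonzero patterns suffice in a nonlinear latent model, using paired samples and a form of faithfulness.

What we add to the equations of~\cite{HEH12a} is a second orthogonal complement, taken with respect to $\Sigma_1$. It gives the span of the rows that an intervention \emph{removes}. This is why it is enough to separate each pair of nodes in one direction.

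\section{The noise subspaces}\label{sec:subspaces}

We use one fact from linear algebra. If $\fw_1,\ldots,\fw_n$ is an orthogonal basis of an inner product space and $S\subseteq[n]$, then
\begin{equation}\label{eq:fact}
\{\fw_\ell:\ell\in S\}^\perp=\spn\{\fw_\ell:\ell\notin S\}.
\end{equation}
Indeed, $\sum_m c_m\fw_m$ is orthogonal to $\fw_\ell$ if and only if $c_\ell=0$.

The matrix $\Omega_j$ in~\eqref{eq:gram} is diagonal and positive definite. Hence $I-\Lambda_j$ is invertible, $\fu\T\Sigma_j\fw$ is an inner product on $\RR^p$, and \emph{the rows of $I-\Lambda_j$ are an orthogonal basis for this inner product}. We denote its orthogonal complements by $\perp_j$.

\begin{definition}
The \emph{noise subspace} of context $j$ is $N_j=\{\fe_\ell:\ell\in I_j\}^{\perp_j}$.
\end{definition}

In words, $\fu\in N_j$ when $\fu\T\bx$ is uncorrelated with every target in context $j$. Both $N_j$ and $N_j^{\perp_1}$ are defined by the data $\Sigma_1$, $\Sigma_j$, $I_j$ alone.

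\begin{lemma}\label{lem:split}
Under Assumption~\ref{ass}, for each context $j$,
\[
N_j=\spn\{\fv_\ell:\ell\notin I_j\}
\qquad\text{and}\qquad
N_j^{\perp_1}=\spn\{\fv_\ell:\ell\in I_j\}.
\]
\end{lemma}

\begin{proof}
The rows of $I-\Lambda_j$ are $\fe_\ell$ for $\ell\in I_j$ and $\fv_\ell$ for $\ell\notin I_j$. Applying~\eqref{eq:fact} to this orthogonal basis for $\Sigma_j$ gives the first equality. The rows of $I-\Lambda_1$ are $\fv_1,\ldots,\fv_p$. Applying~\eqref{eq:fact} to this orthogonal basis for $\Sigma_1$ turns the first equality into the second.
\end{proof}

\section{Identifiability from the noise subspaces}\label{sec:identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a node $i$. The data determine the subspace
\[
L_i=\bigcap_{j:\ i\notin I_j}N_j\ \cap\bigcap_{j:\ i\in I_j}N_j^{\perp_1}.
\]
By Lemma~\ref{lem:split}, the term indexed by $j$ is spanned by those $\fv_\ell$ with $(\fb_\ell)_j=(\fb_i)_j$. Since $\fv_1,\ldots,\fv_p$ is a basis, the intersection is spanned by the $\fv_\ell$ common to all terms, namely those with $\fb_\ell=\fb_i$. The patterns are distinct, so $L_i=\spn\{\fv_i\}$. Thus row $i$ of $I-\Lambda$ is the unique vector in $L_i$ with $i$-th entry one. This determines $\Lambda$, whose support gives the DAG and its causal orders.
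\end{proof}

The corollary follows by binary labeling and a two-node example, as in~\cite{OWS26}.

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $m=\lceil\log_2p\rceil$. For $j\in[m]$, let $I_{j+1}$ consist of the nodes $i$ for which $2^{j-1}$ occurs in the binary expansion of $i-1$. These $m$ sets are nonempty and give distinct patterns, so Theorem~\ref{thm:main} applies.

With fewer than $m$ interventions there are fewer than $p$ possible patterns, so two nodes, say $1$ and $2$, share one. Consider two models with a single edge each. The first has $x_2=x_1+\epsilon_2$, with noise variances $1,1$ at nodes $1,2$. The second has $x_1=\frac12x_2+\epsilon_1$, with noise variances $\frac12,2$ at nodes $1,2$. Give all other noise variables, including the new ones, variance one. Every context targets both or neither of nodes $1$ and $2$. If both, the two models have $\Sigma_j=I$. If neither, they both have the block diagonal covariance matrix with blocks $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ and an identity. So two different DAGs give the same data.
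\end{proof}

\begin{example}\label{ex:four}
Consider the LSEM
\[
x_1=\epsilon_1,\qquad x_2=\epsilon_2,\qquad x_3=x_1+x_2+\epsilon_3,\qquad x_4=x_3-x_2+\epsilon_4,
\]
with $\Omega_1=\diag(1,1,1,2)$. Its covariance matrix is
\[
\Sigma_1=\begin{pmatrix}1&0&1&1\\0&1&1&0\\1&1&3&2\\1&0&2&4\end{pmatrix}.
\]
The model is not faithful, since the two paths from $2$ to $4$ cancel. Take $I_2=\{1,4\}$ and $I_3=\{2,4\}$, which give distinct patterns. For any nonzero variances of the new noise variables,
\[
N_2=\{\fu:u_1+u_3=u_4=0\},\qquad N_3=\{\fu:u_2+u_3=u_4=0\}.
\]
Node $3$ is never a target, and $N_2\cap N_3$ is spanned by $\fv_3=(-1,-1,1,0)\T$. Node $4$ is a target of both interventions, and $N_2^{\perp_1}\cap N_3^{\perp_1}$ is spanned by $\fv_4=(0,1,-1,1)\T$. The two mixed intersections give $\fv_1=\fe_1$ and $\fv_2=\fe_2$.
\end{example}

\section{The role of the assumptions}\label{sec:assumptions}

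The proof of Theorem~\ref{thm:main} uses acyclicity only to know that $\Lambda$ has zero diagonal. It never compares noise variances between contexts. The observational context can be removed too, provided the patterns are nonzero.

\begin{proposition}\label{prop:general}
Let $I_1,\ldots,I_k\subseteq[p]$ be any target sets whose intervention-pattern vectors are nonzero and pairwise distinct. Given covariance matrices $\Sigma_1,\ldots,\Sigma_k$, there is at most one $\Lambda$, with zero diagonal and $I-\Lambda$ invertible, such that~\eqref{eq:gram} holds for some positive definite diagonal matrices $\Omega_1,\ldots,\Omega_k$.
\end{proposition}

\begin{proof}
Let $\Lambda$ be such a matrix. The first equality of Lemma~\ref{lem:split} holds with the same proof. Fix $i$. As $\fb_i\neq0$, there is a context $m$ with $i\notin I_m$. The vectors $\fv_\ell$ with $\ell\notin I_m$ are an orthogonal basis of $N_m$ for $\Sigma_m$. The linear independence of $\fv_1,\ldots,\fv_p$, followed by~\eqref{eq:fact} inside $N_m$, gives for each $j$
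\begin{align*}
N_m\cap N_j&=\spn\{\fv_\ell:\ell\notin I_m,\ \ell\notin I_j\},\\
N_m\cap(N_m\cap N_j)^{\perp_m}&=\spn\{\fv_\ell:\ell\notin I_m,\ \ell\in I_j\}.
\end{align*}
The left-hand sides depend only on the data. Take the first space if $i\notin I_j$ and the second if $i\in I_j$, and intersect over $j$. As before, the result is $\spn\{\fv_i\}$, and the $i$-th entry fixes the scale.
\end{proof}

In contrast, the new noise variables cannot be allowed to have variance zero.

\begin{example}\label{ex:constant}
The LSEM
\[
x_4=\epsilon_4,\qquad x_3=\tfrac12x_4+\epsilon_3,\qquad x_2=\tfrac12x_3-\tfrac14x_4+\epsilon_2,\qquad x_1=\tfrac12x_3-\tfrac12x_2+\epsilon_1,
\]
with $\Omega_1=\diag(\frac12,\frac12,2,4)$, has the same matrix $\Sigma_1$ as Example~\ref{ex:four}. Keep the target sets $\{1,4\}$ and $\{2,4\}$, but set the targets to the constant zero. The variables that remain are $(x_2,x_3)$ in one context and $(x_1,x_3)$ in the other. In both models, each pair has covariance matrix $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ in its context. The two models therefore give the same $\Sigma_1,\Sigma_2,\Sigma_3$, although their DAGs differ and the patterns are distinct.
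\end{example}

\section{Conclusion}

Identifiability from distinct intervention patterns comes down to two orthogonal complements per context and one intersection per node. The proof finds each row of $\Lambda$ by solving linear equations, without first finding a causal order. From an intervention context it reads only the rows of $\Sigma_j$ indexed by the targets.

All of our statements concern exact covariance matrices. We have not studied how the subspaces $L_i$ behave when estimated from samples, or how the resulting estimator compares with the algorithm of~\cite{OWS26}.

\end{document}
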